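\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{asp}{Assumption}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\Nh}{\widehat N}
\newcommand{\nb}{n_\bullet}

\title{The value of capture times in single-catch surveys\\ on a fine, edge-free trap grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data from single-catch traps are usually analyzed with a multi-catch likelihood that ignores both the capture times and the closing of traps. An exact likelihood that uses the times is now available, and we ask how much there is to gain in estimating abundance. Our answer is asymptotic. It concerns a half-normal hazard and $m\ge2$ occasions on an edge-free grid whose spacing is small relative to the detection scale $\sigma$, at any level of trap saturation.
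When density is uniform, the usual estimator falls short, to leading order, by an explicit number of animals per unit area. This number is less than the squared saturation divided by $8\pi\sigma^2$, and the constant is sharp. The asymptotic variance is then within a factor $1+1/\{10(m-1)\}$ of the information bound for data with times.
Supplying the times to a multi-catch likelihood does harm: with uniform density and a constant hazard the estimator becomes inconsistent, and its relative bias tends to $-1/(m-1)$ at high density.
When density varies on a scale much larger than $\sigma$, the usual estimator is also inconsistent, and at high density it recovers the harmonic mean of the density surface.
\end{abstract}

\section{Introduction}

A single-catch trap closes on the first animal that enters it, so the animals in a spatial capture-recapture survey compete for traps. The resulting likelihood was long regarded as intractable. In practice such data are analyzed by simulation \citep{efford2023}, or with the multi-catch likelihood of \citet{borchers2008}, which treats every trap as always open.

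The second practice rests on simulation evidence. \citet{efford2009} found that it estimates a uniform density with little bias, even when most traps are full. \citet{distiller2015} found that it deteriorates when high saturation is combined with a density gradient. We know of no theory that explains either finding or gives the size of the error.

\citet{baer2026} recently derived an exact and tractable single-catch likelihood for surveys that record capture times. Their framework also gives a new multi-catch likelihood with times, and they recommend that times be recorded. An analyst with timed single-catch data can therefore use the exact likelihood, discard the times and fit the multi-catch model, or keep the times and fit the multi-catch model. How much is lost by the second choice, and is the third an improvement on it?

Here we answer these questions for abundance under a half-normal hazard. To separate trap competition from edge effects, we place the grid on a torus. We let the number of traps in a home range grow, while the number of animals per trap and the total hazard per animal stay fixed. Competition does not weaken in this limit, and the saturation can take any value in $(0,1)$. With uniform density, we find that discarding the times costs, to leading order, less than three quarters of an animal per home range in bias and less than $10\%$ in variance. Keeping the times in a constant-hazard multi-catch model gives an inconsistent estimator.

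Several ingredients are classical. The variance formula below is that of the nonspatial equal-catchability model \citep{darroch1958,otis1978}, and heterogeneous catchability is well known to bias that model's estimator downward \citep{otis1978}. We linearize an interacting system about its deterministic limit, in the manner of \citet{kurtz1971} and \citet{oelschlager1987}. The lasting effect of initial density fluctuations is familiar from two-species annihilation reactions \citep{toussaint1983}. Our main task is to compute the heterogeneity that trap competition creates and to show that it is the only leading-order source of bias.

Section~\ref{sec:meth} gives the model and the results. Section~\ref{sec:app} evaluates the bounds for a possum survey, and Section~\ref{sec:disc} discusses their scope. All proofs are in the Appendix.

\section{Methodology}\label{sec:meth}

\subsection{Setup}

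The environment is the torus $\mathcal E=(\mathbb R/L\mathbb Z)^2$, with $K=L^2$ traps $x_1,\dots,x_K$ at the integer points. There are $N$ animals with activity centers $s_1,\dots,s_N$, and $\rho:=N/K$. The half-normal function, wrapped onto $\mathcal E$ and scaled to integrate to one, is
\[
h_\sigma(s):=\frac1{2\pi\sigma^2}\sum_{z\in\mathbb Z^2}\exp\Bigl(-\frac{|s+Lz|^2}{2\sigma^2}\Bigr).
\]

\begin{asp}\label{a:model}
There are $m\ge2$ occasions of unit length, each starting with all animals free and all traps open. Given the centers, a free animal $i$ is caught in an open trap $k$ with intensity $\lambda\gamma(t)h_\sigma(s_i-x_k)$, where $\gamma\ge0$ is deterministic and integrates to one over each occasion. Captures occur one at a time, and each takes the animal and the trap out of action for the rest of the occasion.
\end{asp}

\begin{asp}\label{a:centers}
The centers are i.i.d.\ with density $\varphi(s/L)/K$, where $\varphi$ is a fixed, positive, continuously differentiable probability density on the unit torus.
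\end{asp}

\begin{asp}\label{a:limit}
As $L\to\infty$, $m$ is fixed, $\rho$ and $\lambda$ converge to limits in $(0,\infty)$, and $L^\delta\le\sigma\le L$ for some fixed $\delta>0$.
\end{asp}

\noindent Assumption~\ref{a:model} is the single-catch model of \citet{baer2026}, with a daily activity curve $\gamma$. We call the density \emph{uniform} if $\varphi\equiv1$.

Let $n$ be the number of animals caught and $\nb$ the number of captures. Suppose that caught animal $i$ has $m_i$ captures and spends a total time $D_i$ in traps. For candidate values $(N',\lambda',\sigma',f')$, where $f'$ is a density for the centers, put $S(s):=\sum_kh_{\sigma'}(s-x_k)$. Let $H_i(s)$ be the product of $h_{\sigma'}(s-x_k)$ over the captures of animal $i$. Both multi-catch likelihoods have the form $\binom{N'}{n}P_0^{N'-n}\prod_iP_i$, with $P_0=\int e^{-m\lambda'S}f'$ and
\begin{align}
P_i&=\int H_i\Bigl(\frac{1-e^{-\lambda'S}}{S}\Bigr)^{m_i}e^{-(m-m_i)\lambda'S}f' &&\text{without times},\label{eq:untimed}\\
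P_i&=\int H_i\,(\lambda')^{m_i}e^{-(m-D_i)\lambda'S}f' &&\text{with times and a constant hazard}.\label{eq:timed}
\end{align}
Write $\Nh$ and $\Nh_{\rm t}$ for the respective abundance estimators. They maximize the log likelihood, to within $o(1)$, over real $N'\in[n,L^3]$, $\lambda'\in(0,L]$, $\sigma'\in[\log L,L]$, and $f'$ in any chosen family of densities.

The results are stated in terms of a deterministic version of one occasion. Rescale time to run over $[0,\lambda]$, and let the fractions of free animals and open traps solve
\begin{equation}\label{eq:ode}
\dot q=-qb,\qquad \dot b=-\rho qb,\qquad q(0)=b(0)=1.
\end{equation}
Thus $q(t)=(\rho-1)/\{\rho-e^{-(\rho-1)t}\}$, or $1/(1+t)$ if $\rho=1$. Also $b(t)=1-\rho p(t)$, where $p(t):=1-q(t)$. Outside differential equations and time integrals, $p$ and $q$ denote the values at $t=\lambda$. Define
\begin{gather*}
\omega:=\rho p,\qquad v=v(p):=\bigl(q^{-m}-1-mp/q\bigr)^{-1},\\
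c_\ell:=\int_{\lambda>t_1>\dots>t_{2\ell}>0}\ \prod_{j=1}^{\ell}b(t_{2j-1})\,\rho q(t_{2j})\,\d t_1\cdots\d t_{2\ell},\qquad
\kappa:=\binom m2v\sum_{\ell,\ell'\ge1}\frac{2c_\ell c_{\ell'}}{\ell+\ell'}.
\end{gather*}
In limit statements these are evaluated at the limits of $\rho$ and $\lambda$. Since $1/q=1+p/q$, the binomial theorem gives
\begin{equation}\label{eq:vbound}
\binom m2v\le(q/p)^2,
\end{equation}
with equality for $m=2$ and with ratio tending to one as $p\to0$.

\subsection{Discarding the capture times}

Our first result gives the error of the usual estimator. It also identifies $\omega$ as the trap saturation.

\begin{thm}\label{t:main}
If Assumptions~\ref{a:model}--\ref{a:limit} hold and the density is uniform, then $\nb/(mK)=\omega+o_p(1)$ and
\[
\Nh-N=\sqrt{vN}\,Z_L-\{\kappa+o_p(1)\}\frac{K}{8\pi\sigma^2},
\]
where $Z_L$ converges in distribution to a standard normal variable.
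\end{thm}

We call the second term the bias. It arises because an animal that happens to have many neighbors finds fewer open traps on every occasion. Competition thus makes catchability heterogeneous even though the animals are identical. The coefficient $c_\ell$ measures the effect of chains of $\ell$ displacements, in which one animal takes the trap of a second, which takes the trap of a third, and so on. The total effect has a simple bound.

\begin{prop}\label{p:kappa}
For all $\rho,\lambda>0$ and $m\ge2$, we have $0<\kappa<\omega^2<1$. For fixed $\lambda$ and $m$, $\kappa\to1$ as $\rho\to\infty$.
\end{prop}

A $95\%$ home range has area just under $6\pi\sigma^2$. The leading bias is therefore less than $\tfrac34\omega^2$ animals per home range, however dense the population, and the constant $1/(8\pi)$ cannot be lowered.

The variance $vN$ is the one that the multi-catch model itself implies. Whether the usual interval covers therefore depends only on the bias.

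\begin{cor}\label{c:wald}
Under the conditions of Theorem~\ref{t:main}, suppose that $L/\sigma^2\to\tau\in[0,\infty]$, and put $\hat p:=\nb/(m\Nh)$. For $z>0$, the coverage of $\Nh\pm z\{\Nh v(\hat p)\}^{1/2}$ tends to
\[
\Phi(z-\Delta)-\Phi(-z-\Delta),\qquad \Delta:=\frac{\kappa\tau}{8\pi\sqrt{\rho v}},
\]
where $\Phi$ is the standard normal distribution function.
\end{cor}

\noindent The limiting coverage is nominal exactly when $\tau=0$, that is, when $N$ is small relative to the square of the number of animals per home range.

\subsection{The information in the capture times}

We next compare $\Nh$ with estimators that use the times. Consider the alternatives $N'=N+\lfloor\alpha\sqrt N\rfloor$ and $\lambda'=\lambda(1+\beta/\sqrt N)$, for $(\alpha,\beta)\in\mathbb R^2$. An estimator $\widetilde N$ is \emph{regular} if $(\widetilde N-N')/\sqrt N$ has the same limit law under each of them. By Theorem~\ref{t:main}, $\Nh$ is regular when density is uniform and $L=o(\sigma^2)$.

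\begin{thm}\label{t:info}
Suppose that Assumptions~\ref{a:model}--\ref{a:limit} hold and the density is uniform. Let $\widetilde N$ be a regular estimator, which may use the capture times, the true $\sigma$ and $\gamma$, and the centers of all caught animals. Then its limit law has variance at least
\[
v_0:=\bigl\{q^{-m}-1-m(\log q)^2/p\bigr\}^{-1}.
\]
Moreover, for all $\rho$ and $\lambda$,
\[
1<\frac{v}{v_0}<1+\frac1{10(m-1)}.
\]
\end{thm}

In this setting, times can reduce the asymptotic standard error by less than $5\%$ with two occasions, and by less than $0.6\%$ with ten. The constant $10$ is nearly the best possible for this ratio, since $v/v_0=1.097$ when $m=2$ and $p=3/4$.

\subsection{Capture times in the multi-catch likelihood}

One might expect \eqref{eq:timed} to inherit the robustness of \eqref{eq:untimed}, since it fits the same model to more data. The next result shows that it does not.

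\begin{thm}\label{t:timed}
Suppose that Assumptions~\ref{a:model}--\ref{a:limit} hold, the density is uniform, and $\gamma\equiv1$. Put $\bar p:=\lambda^{-1}\int_0^\lambda p(t)\,\d t$. Then $\Nh_{\rm t}/N\to1/x^*$ in probability, where $x^*$ is the unique root in $(0,1/(1-q^m))$ of
\[
-\log\{1-(1-q^m)x\}=\frac{mpx}{1-\bar px}.
\]
We have $1/x^*<1$ for all $\rho$ and $\lambda$. For fixed $\lambda$, $1/x^*\to(m-2)/(m-1)$ as $\rho\to\infty$.
\end{thm}

Captures slow down during an occasion because both free animals and open traps become scarce. The constant-hazard multi-catch model attributes all of the slowdown to the animals, and so infers too few of them.

\subsection{Uneven density}

When density varies, so does the strength of competition. For $y$ in the unit torus, let $p_y$ be the value of $p$ when $\rho$ is replaced by $\rho\varphi(y)$. Put $\psi(x):=\sum_{j=0}^{m-1}(1-x)^j$, which is strictly decreasing on $[0,1]$, and define $p^\circ$ and $p^*$ by
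\[
p^\circ:=\int p_y\varphi(y)\,\d y,\qquad \psi(p^*)=\frac1{p^\circ}\int\psi(p_y)\,p_y\varphi(y)\,\d y.
\]

\begin{thm}\label{t:uneven}
If Assumptions~\ref{a:model}--\ref{a:limit} hold and $\sigma=o(L)$, then $\Nh/N\to p^\circ/p^*$ in probability. This limit is less than one unless the density is uniform. For fixed $\lambda$, it tends to $(\int1/\varphi)^{-1}$ as $\rho\to\infty$.
\end{thm}

At high density, then, the usual estimator reports the harmonic mean of the density surface in place of its arithmetic mean. This holds even if the fitted family of densities contains the true one.

\section{Application: the size of the bounds for a possum survey}\label{sec:app}

The possum survey analyzed by \citet{baer2026} had nine trapping days and a saturation of $58\%$. They estimated $\sigma=37.88$ m and a uniform density of $5.64$ animals per hectare. For these values, $8\pi\sigma^2=3.61$ ha. The bound from Proposition~\ref{p:kappa} is then $0.58^2/3.61=0.093$ animals per hectare, or $1.7\%$ of the density. The bound on the excess variance in Theorem~\ref{t:info} is $1.25\%$.

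These figures only indicate magnitudes. That survey has edges, a behavioral response, and a trap spacing comparable to $\sigma$, so it does not satisfy our assumptions.

\section{Discussion}\label{sec:disc}

Theorems~\ref{t:main} and~\ref{t:uneven} give, for a fine edge-free grid, exact counterparts of the simulation findings of \citet{efford2009} and \citet{distiller2015}. Saturation lowers catchability, and the multi-catch fit absorbs any reduction that is common to all animals. Only variation in that reduction biases abundance. With uniform density, the variation comes from chance crowding and is small. With uneven density, it is of order one.

For the design of surveys, Theorem~\ref{t:info} shows that timing devices add little precision to an abundance estimate in the uniform case. Theorem~\ref{t:timed} shows that times, once recorded, should not be passed to a constant-hazard multi-catch model. The exact likelihood of \citet{baer2026} avoids that misspecification.

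We have not treated grid edges, a fixed ratio of $\sigma$ to trap spacing, or behavioral responses. At an edge, traps compete less with one another, which may produce a bias larger than the one found here. We have not shown that the bound $v_0$ is attained, and it says nothing about estimating $\lambda$ or $\gamma$. The value of capture times under uneven density also remains open. We expect it to be greater there, because closing times reveal relative density even when every trap fills.

\appendix
\section{Proofs}

Throughout, $h:=h_\sigma$, and $C$ denotes constants that do not depend on $L$. Assumptions~\ref{a:model}--\ref{a:limit} are in force.

\subsection{Reduction to a nonspatial likelihood}

Poisson summation gives
\begin{equation}\label{eq:poisson}
S(s)=\sum_{z\in\mathbb Z^2}e^{-2\pi^2\sigma'^2|z|^2}\cos(2\pi z\cdot s).
\end{equation}
For $\sigma'\ge\log L$, $\sup|S-1|$ is therefore smaller than any power of $1/L$. Replacing $S$ by $1$ changes either log likelihood by at most $CN'(1+\lambda')\sup|S-1|=o(1)$, uniformly over the parameter space.

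After this replacement, $(\sigma',f')$ enter only through the factor $\prod_i\int H_if'$. Maximizing the rest over $\lambda'$ gives profile log likelihoods $g$ for \eqref{eq:untimed} and $g_{\rm t}$ for \eqref{eq:timed}, with
\begin{equation}\label{eq:profile}
g'(N')=\Sigma(N')+m\log\Bigl(1-\frac{\nb}{mN'}\Bigr),\qquad
g_{\rm t}'(N')=\Sigma(N')-\frac{m\nb}{mN'-D}.
\end{equation}
Here $D:=\sum_iD_i$, and $\Sigma(N'):=\sum_{j=0}^{n-1}(N'-j)^{-1}$ satisfies
\begin{equation}\label{eq:harm}
-\log\Bigl(1-\frac n{N'+1}\Bigr)\le\Sigma(N')\le-\log\Bigl(1-\frac n{N'}\Bigr).
\end{equation}
The maximizers found below have $N'=O_p(K)$ and $\lambda'=O_p(1)$, so they lie in the parameter space with probability tending to one. Hence $\Nh$ and $\Nh_{\rm t}$ maximize $g$ and $g_{\rm t}$ to within $o(1)$.

\begin{lem}\label{l:reduce}
Let $N^*\asymp K$ and $p^*$ be deterministic, with $p^*$ converging in $(0,1)$. Suppose that $\nb/(mN^*)=p^*+o_p(1)$ and $n/N^*=1-(1-p^*)^m+o_p(1)$. Then $\Nh/N^*\to1$ in probability, and
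\[
\Nh-N^*=\{v(p^*)+o_p(1)\}N^*\Bigl\{m\log\Bigl(1-\frac{\nb}{mN^*}\Bigr)-\log\Bigl(1-\frac n{N^*}\Bigr)\Bigr\}+o_p(\sqrt K).
\]
\end{lem}

\begin{proof}
Put $x=N^*/N'$ and $\Psi(x)=\{1-\nb x/(mN^*)\}^m-1+nx/N^*$. Uniformly on bounded sets, the polynomial $\Psi(x)/x$ differs by $o_p(1)$ from
\[
\{(1-p^*x)^m-1\}/x+1-(1-p^*)^m.
\]
By convexity, this function is strictly increasing on $(0,1/p^*]$, and it vanishes at $1$.

Fix a small $\epsilon>0$. With probability tending to one, $N^*/n<1/p^*$, $\Psi<0$ on $(0,1-\epsilon]$, and $\Psi>1/n$ on $[1+\epsilon,N^*/n]$. By \eqref{eq:harm}, $g'<0$ on the first range and $g'>0$ on the second. For $|x-1|\le\epsilon$, differentiating \eqref{eq:profile} gives
\[
-N^*g''(N')=1/v(p^*)+O(\epsilon)+o_p(1).
\]
So $g$ is unimodal, its maximizer is $N^*\{1+o_p(1)\}$, and $\Nh$ is within $o_p(\sqrt K)$ of that maximizer. The expansion follows from the mean value theorem, since the two sides of \eqref{eq:harm} differ by $O_p(1/K)$ at $N^*$.
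\end{proof}

\subsection{Martingales and concentration}

Change time so that each occasion runs over $[0,\lambda]$ with pair intensity $h(s_i-x_k)$. Given the centers, the occasions are i.i.d. We add an occasion subscript $j$ or $l$ only when it is needed. Let $A_i(t)$ indicate that animal $i$ is free and $B_k(t)$ that trap $k$ is open. Define
\begin{gather*}
U_t(s)=\int_0^t\sum_kh(s-x_k)B_k(t')\,\d t',\qquad V_t(s)=\int_0^t\sum_ih(s-s_i)A_i(t')\,\d t',\\
M_i(t)=A_i(t)e^{U_t(s_i)},\qquad M'_k(t)=B_k(t)e^{V_t(x_k)}.
\end{gather*}
Since $\d M_i=e^{U}(\d A_i+A_i\,\d U)$, the $M_i$ are martingales given the centers. They have mean one, are bounded by $C$, and satisfy $\d\langle M_i\rangle=M_ie^U\d U$. They have no common jumps, so they are mutually orthogonal. Likewise, the $M'_k$ are mutually orthogonal martingales with mean one.

Write $X\prec a$, or $X=O_\prec(a)$, if for every $\epsilon>0$ the probability that $|X|>L^\epsilon a$ decays faster than any power of $L$. Such bounds survive a union over polynomially many variables when they hold uniformly. Because $\sigma\ge L^\delta$, the bound $X\prec\sigma^{-1/2}$ implies $X=o_p(1)$.

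Divide $\mathcal E$ into equal squares $Q$ of side $r\in[\sqrt\sigma,2\sqrt\sigma]$. By Bernstein's inequality, every square contains at most $Cr^2$ centers, except on an event whose probability decays faster than any power of $L$. We work off that event, which depends only on the centers. The function $\tilde h:=h+\sigma|\nabla h|+\sigma^2|\nabla^2h|$ satisfies
\begin{equation}\label{eq:kernel}
\tilde h\le C/\sigma^2,\qquad r^2\sum_Q\sup_{y\in Q}\tilde h(s-y)\le C\quad\text{for all }s.
\end{equation}
In particular, $V$ and the $M'_k$ are bounded by $C$.

A martingale that starts at zero, has jumps at most $a$, and has predictable variation at most $a'$ exceeds $x$ in absolute value with probability at most $2\exp[-x^2/\{2(ax+a')\}]$ \citep[Lemma 2.1]{geer1995}. Hence, for weights $a_i$ determined by the centers and the other occasions,
\begin{equation}\label{eq:bern}
\sup_t\Bigl|\sum_ia_i\{M_i(t)-1\}\Bigr|\prec\Bigl(\sum_ia_i^2\Bigr)^{1/2},
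\end{equation}
and the same holds for the $M_k'$.

Put $\varrho(s)=\rho\varphi(s/L)$, and write $M_{ij}$ for $M_i(\lambda)$ on occasion $j$. Define the measures
\[
\xi_t=\sum_i\frac{M_i(t)}{\varrho(s_i)}\delta_{s_i},\qquad
\zeta_t=\sum_kM_k'(t)\delta_{x_k},\qquad
\xi^{jl}=\sum_i\frac{M_{ij}M_{il}}{\varrho(s_i)}\delta_{s_i}\quad(j\ne l).
\]
The next lemma says that each is close to Lebesgue measure. Let $\|F\|_\sigma:=|F|_\infty+\sigma|\nabla F|_\infty$.

\begin{lem}\label{l:noise}
There is a random $\epsilon_L\prec\sigma^{-1/2}$ such that, simultaneously for all of these measures $\mu$ and all continuously differentiable $F$,
\[
\textup{(a)}\ \ |h*(F\mu)-h*F|_\infty\le\epsilon_L\|F\|_\sigma,\qquad
\textup{(b)}\ \ \|h*(F\mu)\|_\sigma\le C|F|_\infty.
\]
Moreover, \textup{(c)} $\sup_t(\|h*\xi_t-1\|_\sigma+\|h*\zeta_t-1\|_\sigma)\prec1/\sigma$.
\end{lem}

\begin{proof}
We have $\mu(Q)\le Cr^2$, so (b) follows from \eqref{eq:kernel}.

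Counting lattice points gives $\zeta_0(Q)=r^2+O(r)$, and Bernstein's inequality gives $\xi_0(Q)=r^2+O_\prec(r)$. By \eqref{eq:bern}, used twice in the case of $\xi^{jl}$, it follows that $\sup_{\mu,Q}|\mu(Q)-r^2|\prec r$. On each square, replace $h(s-\cdot)F$ by its average. By \eqref{eq:kernel},
\[
|h*(F\mu)-h*F|_\infty\le C\Bigl\{\frac r\sigma+\max_Q\frac{|\mu(Q)-r^2|}{r^2}\Bigr\}\|F\|_\sigma,
\]
which gives (a).

For (c), fix $s$. By \eqref{eq:kernel}, the weights $h(s-\cdot)$ and $\sigma\nabla h(s-\cdot)$ have sums of squares at most $C/\sigma^2$, over centers or over traps. So \eqref{eq:bern} controls $\xi_t-\xi_0$ and $\zeta_t-\zeta_0$. Bernstein's inequality controls $\xi_0$, whose mean is Lebesgue measure, and \eqref{eq:poisson} controls $\zeta_0$. Finally, $h*\mu$ and $\sigma\nabla h*\mu$ are $C/\sigma$-Lipschitz, so a union bound over the integer points $s$ suffices.
\end{proof}

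Integrating (a) over $\mathcal E$ gives
\begin{equation}\label{eq:replace}
\Bigl|\int F\,\d\mu-\int F\Bigr|\le K\epsilon_L\|F\|_\sigma.
\end{equation}

\subsection{The hazard field}

Let $q(t,s)$ and $b(t,s)$ solve \eqref{eq:ode} with $\varrho(s)$ in place of $\rho$. Put $u=U+\log q$ and $w=V+\log b$, which are bounded. Then $A_i=qM_ie^{-u}$ at $s_i$ and $B_k=bM_k'e^{-w}$ at $x_k$. Hence $u_0=w_0=0$ and, exactly,
\begin{equation}\label{eq:field}
\dot u=h*(be^{-w}\zeta)-b,\qquad \dot w=h*(\varrho qe^{-u}\xi)-\varrho q.
\end{equation}
From here until Section~\ref{sec:uneven} the density is uniform, so $q$ and $b$ do not depend on $s$. With $h^{*\ell}$ denoting the $\ell$-fold convolution, define
\[
G:=\sum_{\ell\ge1}c_\ell h^{*2\ell},\qquad\Gamma:=G*\xi_0-\int G.
\]
The field $\Gamma$ depends only on the centers, so it is the same on every occasion.

\begin{lem}\label{l:field}
We have $\sup_t(\|u_t\|_\sigma+\|w_t\|_\sigma+|\dot u_t|_\infty)\prec1/\sigma$. Uniformly on $\mathcal E$,
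\[
u_\lambda=-\Gamma+\Theta+O_\prec(\sigma^{-3/2}),
\]
where $|\Gamma|_\infty+|\Theta|_\infty\prec1/\sigma$. If $F$ is determined by the centers and the other occasions, then the second moment of $\int F\Theta$, given these, is at most $CK|F|_\infty^2$.
\end{lem}

\begin{proof}
By \eqref{eq:field} and Lemma~\ref{l:noise}(b),
\[
\|\dot u\|_\sigma+\|\dot w\|_\sigma\le C\bigl(\|h*\zeta-1\|_\sigma+\|h*\xi-1\|_\sigma+|u|_\infty+|w|_\infty\bigr).
\]
Lemma~\ref{l:noise}(c) and Gronwall's inequality give the first claim.

Next expand the exponentials in \eqref{eq:field}. Apply Lemma~\ref{l:noise}(b) to the quadratic remainders, and Lemma~\ref{l:noise}(a) with $F=w$ and $F=u$. Uniformly in time and space,
\[
\dot u=b(h*\zeta-1-h*w)+O_\prec(\sigma^{-3/2}),\qquad
\dot w=\rho q(h*\xi-1-h*u)+O_\prec(\sigma^{-3/2}).
\]
Integrate these equations and substitute each into the other repeatedly. Convolution with $h$ does not increase the supremum norm, so
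\[
u_\lambda=\sum_{\ell\ge1}(-1)^{\ell-1}\int_0^\lambda\nu_\ell(t)\,(h^{*\ell}*\mu_{\ell,t}-1)\,\d t+O_\prec(\sigma^{-3/2}).
\]
Here $\mu_\ell=\zeta$ for odd $\ell$ and $\mu_\ell=\xi$ for even $\ell$. The weights start from $\nu_1=b$, and $\nu_\ell(t)$ is $\int_t^\lambda\nu_{\ell-1}$ multiplied by $b(t)$ for odd $\ell$ and by $\rho q(t)$ for even $\ell$. Thus $\int\nu_{2\ell}=c_\ell$. Also $\int\nu_\ell\le C^\ell/\ell!$, which makes both the series and the errors summable.

Write $\mu_{\ell,t}=\mu_{\ell,0}+(\mu_{\ell,t}-\mu_{\ell,0})$. The first parts contribute $-\Gamma$ for even $\ell$, and are negligible for odd $\ell$ by \eqref{eq:poisson}. Let $\Theta$ be the contribution of the second parts. The supremum bounds follow from Lemma~\ref{l:noise}(c). Finally,
\[
\int F\Theta=\sum_\ell(-1)^{\ell-1}\int_0^\lambda\nu_\ell(t)\int(h^{*\ell}*F)\,\d(\mu_{\ell,t}-\mu_{\ell,0})\,\d t.
\]
Each inner integral is a sum of $O(K)$ orthogonal terms bounded by $C|F|_\infty$. Minkowski's inequality gives the last claim.
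\end{proof}

\subsection{Proofs of Theorem~\ref{t:main} and Corollary~\ref{c:wald}}

Write $A_{ij}$ and $u_j$ for the values at the end of occasion $j$. Then
\[
X_{ij}:=A_{ij}/q-1=Y_{ij}+R_{ij},\qquad Y_{ij}:=M_{ij}-1,\qquad R_{ij}:=M_{ij}\{e^{-u_j(s_i)}-1\},
\]
and $\max|R_{ij}|\prec1/\sigma$. Put $T_1=\sum_{i,j}X_{ij}$ and $T_2=\sum_i\sum_{|J|\ge2}\prod_{j\in J}X_{ij}$, where $J$ ranges over sets of occasions. Since $N-n=\sum_i\prod_jA_{ij}$,
\begin{equation}\label{eq:counts}
1-\frac{\nb}{mN}=q\Bigl(1+\frac{T_1}{mN}\Bigr),\qquad 1-\frac nN=q^m\Bigl(1+\frac{T_1+T_2}{N}\Bigr).
\end{equation}
We expand the products in $T_2$ and treat three kinds of term.

\emph{Terms containing only $Y$.} Put $\Pi_{ij}=\prod_{l<j}M_{il}$. These terms sum to
\[
W=\sum_j\sum_i(\Pi_{ij}-1)(M_{ij}-1).
\]
With the occasions run in sequence, $W$ is the final value of a martingale with bounded jumps. By Lemma~\ref{l:field}, $e^U\dot U=b/q+o_p(1)$ uniformly, and $\int_0^\lambda b/q\,\d t=p/q$. So \eqref{eq:bern} gives
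\[
\langle W\rangle=\frac pq\sum_j\sum_i(\Pi_{ij}-1)^2+o_p(N).
\]
Now $M_{il}^2=M_{il}/q+o_p(1)$ uniformly, and $\sum_i\Pi_{ij}=N+O_p(\sqrt N)$ by orthogonality. Therefore
\[
\frac{\langle W\rangle}N=\frac pq\sum_{j=1}^m(q^{1-j}-1)+o_p(1)=\frac1v+o_p(1).
\]
Rebolledo's theorem says that martingales with uniformly vanishing jumps are asymptotically normal if their predictable or optional variations converge to deterministic limits \citep[Theorem II.5.1]{andersen1993}. Thus $W/\sqrt N$ is asymptotically normal with mean zero and variance $1/v$.

\emph{Terms containing both $Y$ and $R$.} Fix the occasions that supply each type of factor. Condition on the centers and on the occasions that supply the factors $R$. The remaining occasions are independent, so the products of the factors $Y$ are orthogonal across $i$. The conditional second moment of the sum over $i$ is at most $CN\max R_{ij}^2$. These terms are therefore $o_p(\sqrt N)$.

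\emph{Terms containing only $R$.} Those with $|J|\ge3$ sum to $O_\prec(K\sigma^{-3})$. For $J=\{j,l\}$, apply \eqref{eq:replace} with $\mu=\xi^{jl}$ and $F=u_ju_l$, and then Lemma~\ref{l:field}:
\begin{align*}
\sum_iR_{ij}R_{il}&=\rho\int u_ju_l+O_\prec(K\sigma^{-5/2})
=\rho\int(\Theta_j-\Gamma)(\Theta_l-\Gamma)+O_\prec(K\sigma^{-5/2})\\
&=\rho\int\Gamma^2+o_p(\sqrt K+K/\sigma^2).
\end{align*}
The last step uses the final claim of Lemma~\ref{l:field}, with $F=\Gamma$ and with $F=\Theta_l$.

Put $\bar G=G*G-(\int G)^2/K$, which integrates to zero. Then
\[
\rho\int\Gamma^2=\rho^{-1}\sum_{i,i'}\bar G(s_i-s_{i'}).
\]
The terms with $i\ne i'$ have mean zero and are uncorrelated for distinct unordered pairs. Their sum has variance $O(K\int\bar G^2)=O(K/\sigma^2)$. The diagonal contributes $K\bar G(0)$. Comparing the sum defining $h_a(0)$ with an integral in each coordinate gives $h_a(0)=1/(2\pi a^2)+O\{1/(\sigma L)\}$, uniformly for $a\ge\sigma$. Taking $a^2=2(\ell+\ell')\sigma^2$, we obtain
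\[
K\bar G(0)=\frac K{8\pi\sigma^2}\sum_{\ell,\ell'}\frac{2c_\ell c_{\ell'}}{\ell+\ell'}+O(L/\sigma).
\]

There are $\binom m2$ pairs of occasions, so the three kinds of term together give
\begin{equation}\label{eq:T2}
T_2=W+\frac\kappa v\,\frac K{8\pi\sigma^2}+o_p(\sqrt K+K/\sigma^2).
\end{equation}
For $T_1$, orthogonality gives $\sum_iY_{ij}=O_p(\sqrt K)$, and \eqref{eq:replace} gives $\sum_iR_{ij}=-\rho\int u_j+O_\prec(K\sigma^{-3/2})$. Since $\int\Gamma=0$ and $\int\Theta_j=O_p(\sqrt K)$, we get $T_1=O_p(\sqrt K)+O_\prec(K\sigma^{-3/2})$.

By \eqref{eq:counts}, $\nb/(mK)=\omega+o_p(1)$, and Lemma~\ref{l:reduce} applies with $N^*=N$ and $p^*=p$. Expanding the logarithms, in which $T_1$ cancels to first order, gives
\[
\Nh-N=-\{v+o_p(1)\}T_2+O_p\{(T_1^2+T_2^2)/N\}+o_p(\sqrt K).
\]
The middle term is $o_p(\sqrt K+K/\sigma^2)$, so \eqref{eq:T2} proves the theorem. The corollary follows because $\Nh v(\hat p)/(Nv)\to1$ in probability and $K/\sqrt N=L/\sqrt\rho$. \qed

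\subsection{Proof of Proposition~\ref{p:kappa}}

Put $y=\rho\,\partial_\rho\log q$ and $z=-\rho\,\partial_\rho\log b$. By \eqref{eq:ode}, $\dot y=bz$ and $\dot z=\rho q(1+y)$, with $y(0)=z(0)=0$. Iterating gives $y(\lambda)=\sum_\ell c_\ell$.

Let $d=\partial_\rho q$. Using $b=1-\rho p$, we find
\[
\dot d=pq-(b+\rho q)d,\qquad \frac{\d}{\d t}(p^2-d)=pb-(b+\rho q)(p^2-d).
\]
Both functions start at zero, so
\begin{equation}\label{eq:d}
0<d<p^2\quad\text{for }t>0.
\end{equation}
Since $2/(\ell+\ell')\le1$, inequality \eqref{eq:vbound} gives
\[
0<\kappa\le(q/p)^2y(\lambda)^2=(\rho d/p)^2<\omega^2=\{1-b(\lambda)\}^2<1.
\]

As $\rho\to\infty$, we have $b(\lambda)\le e^{-(\rho-1)\lambda}\to0$. Hence $\rho p\to1$ and $\binom m2v\sim\rho^2$. Also, because $-\dot b\le\rho b$,
\[
\rho c_1=-\rho\int_0^\lambda b\log b\,\d t\ge-\int_{b(\lambda)}^1\log x\,\d x\to1.
\]
As $\kappa\ge\binom m2vc_1^2$, it follows that $\kappa\to1$. \qed

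\subsection{Proof of Theorem~\ref{t:info}}

Run the occasions in sequence, and reveal each animal's center at its first capture. Let $n(t)$ count the animals caught by time $t$. Let $\mathcal U_t(s)$ be $U(s)$ accumulated from the start of the survey, and let $y(t)$ be $-\log q$ accumulated in the same way. Lemma~\ref{l:field} and \eqref{eq:bern} give, uniformly,
\begin{equation}\label{eq:y}
\mathcal U_t(s)=y(t)+o_p(1),\qquad 1-n(t)/N=e^{-y(t)}+o_p(1).
\end{equation}

Consider the alternative $(\alpha,\beta)$, and put $\theta=\lambda'/\lambda$. The full-data likelihood is a product over animals \citep[Lemma 1]{baer2026}. So, given the observed past, the centers of the uncaught animals are i.i.d.\ with density proportional to $e^{-\theta\mathcal U_t}$. A first capture at trap $k$, of an animal centered at $s$, therefore has intensity
\[
\{N'-n(t-)\}\,\theta B_k(t-)\,h(s-x_k)\,e^{-\theta\mathcal U_t(s)}\Big/\int e^{-\theta\mathcal U_t}.
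\]
Recapture intensities are proportional to $\theta$ and do not involve $N'$. By \eqref{eq:y}, the ratio of any intensity to its value at $(\alpha,\beta)=(0,0)$ is
\[
1+\eta,\qquad \eta=N^{-1/2}\{\alpha e^{y(t)}I+\beta+o_p(1)\}.
\]
Here $I$ indicates a first capture, and the error is predictable and uniform.

By Jacod's formula \citep[Section II.7]{andersen1993}, the log likelihood ratio is
\[
\int\eta\,\d\mathcal M+\sum\{\log(1+\eta)-\eta\},
\]
where $\mathcal M$ is the compensated capture process and the sum is over captures. The total compensator is $O(N)$, so Lenglart's inequality shows that the error in $\eta$ is negligible. By \eqref{eq:y}, the optional variation of $N^{-1/2}\int(e^yI,1)^{\mathsf T}\d\mathcal M$ converges to
\[
\mathcal I=\begin{pmatrix}q^{-m}-1&-m\log q\\-m\log q&mp\end{pmatrix}.
\]
Rebolledo's theorem makes this vector asymptotically normal with covariance $\mathcal I$, and the sum converges to $-\frac12(\alpha,\beta)\mathcal I(\alpha,\beta)^{\mathsf T}$. The experiments are thus locally asymptotically normal with information $\mathcal I$. This matrix is nonsingular, since its determinant is $mp/v_0$ and we show below that $1/v_0>1/v$.

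Under local asymptotic normality, the convolution theorem \citep[Theorem 3.11.2]{vaart1996} says that the limit law of a regular estimator of the first coordinate is a convolution with a centered normal law of variance $(\mathcal I^{-1})_{11}$. This variance equals $v_0$, which proves the first claim.

For the second, put $q=e^{-2x}$ with $x>0$. Then
\[
\frac1{v_0}-\frac1v=\frac{mp}q\Bigl(1-\frac{x^2}{\sinh^2x}\Bigr)>0,
\]
and \eqref{eq:vbound} gives
\[
\frac v{v_0}-1\le\frac2{m-1}\cdot\frac{1-x^2/\sinh^2x}{e^{2x}-1}.
\]
In the series $\sinh^2x=x^2+x^4/3+\cdots$, each further coefficient is at most $2/15$ times the one before. Hence $(15-2x^2)\sinh^2x\le15x^2+3x^4$, that is,
\[
1-x^2/\sinh^2x\le5x^2/(15+3x^2).
\]
It remains to show that $(15+3x^2)(e^{2x}-1)/x^2>100$. Expanding the exponential bounds the left side below by
\[
30/x+30+26x+16x^2+8x^3.
\]
This function is convex. At $x=0.7$ it exceeds $101.6$ and has slope in $(-1.1,0)$, so it exceeds $100$ for $x\le2$. For $x>2$ its polynomial part alone exceeds $100$. \qed

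\subsection{Proof of Theorem~\ref{t:timed}}

Lemma~\ref{l:field} and \eqref{eq:bern} give $N^{-1}\sum_iA_i(t)=q(t)+o_p(1)$ uniformly. Since $\gamma\equiv1$, it follows that $D/(mN)\to\bar p$. Put $a=1-q^m$, so that $\bar p<p<a<mp$. On $(0,1/a)$, define
\[
\chi(x):=-\log(1-ax)-\frac{mpx}{1-\bar px}
=ax\sum_{\ell\ge0}(\bar px)^\ell\Bigl\{\frac{(a/\bar p)^\ell}{\ell+1}-\frac{mp}a\Bigr\}.
\]
The sequence $(a/\bar p)^\ell/(\ell+1)$ is log-convex, starts at one, and tends to infinity. The terms in braces are therefore negative for $\ell<\ell_0$ and nonnegative for $\ell\ge\ell_0$, for some $\ell_0\ge1$. Hence $\chi(x)/x^{\ell_0+1}$ increases strictly from $-\infty$ to $\infty$. So $\chi$ has a unique root $x^*$, at which it changes from negative to positive.

Put $x=N/N'$. By \eqref{eq:profile} and \eqref{eq:harm}, $g_{\rm t}'(N')/x\to\chi(x)/x$ in probability, uniformly for $0<x\le x_1$, for any $x_1<1/a$. If $x_1$ is close enough to $1/a$, then $g_{\rm t}'>0$ for $x_1\le x\le N/n$ with probability tending to one. This is because $\Sigma$ increases with $x$, while the other term in \eqref{eq:profile} stays bounded. Thus $g_{\rm t}$ is below its maximum by an amount of order $K$ outside any fixed neighborhood of $x^*$, and $\Nh_{\rm t}/N\to1/x^*$.

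Both $q(t)$ and $b(t)$ are strictly decreasing, so Chebyshev's integral inequality gives
\[
p=\int_0^\lambda qb\,\d t>\frac1\lambda\int_0^\lambda q\,\d t\int_0^\lambda b\,\d t=-(1-\bar p)\log q.
\]
Hence $\chi(1)<0$, and $x^*>1$.

As $\rho\to\infty$, $\rho p(t)=1-b(t)\to1$ for each $t>0$. So $p\to0$ and $\bar p/p\to1$. Since $a=mp-\binom m2p^2+O(p^3)$, for each fixed $x>0$,
\[
\frac{\chi(x)}{xp^2}\to\frac m2\{(m-2)x-(m-1)\}.
\]
The sign of this limit shows that $1/x^*\to(m-2)/(m-1)$, including when $m=2$. \qed

\subsection{Proof of Theorem~\ref{t:uneven}}\label{sec:uneven}

The functions $b(t,\cdot)$ and $\varrho q(t,\cdot)$ are bounded and have gradients of order $1/L$. By Lemma~\ref{l:noise}(a), uniformly in $t$,
\[
|h*(b\zeta)-b|_\infty+|h*(\varrho q\xi)-\varrho q|_\infty\le C(\epsilon_L+\sigma/L)=o_p(1).
\]
Equation \eqref{eq:field}, Lemma~\ref{l:noise}(b), and Gronwall's inequality give $\sup_t|u_t|_\infty=o_p(1)$. So $A_{ij}=q(\lambda,s_i)M_{ij}+o_p(1)$ uniformly. Orthogonality of the martingales and the law of large numbers for the centers then give
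\[
\frac{\nb}{mN}\to p^\circ,\qquad \frac nN\to\int\{1-(1-p_y)^m\}\varphi(y)\,\d y=p^\circ\psi(p^*).
\]
Lemma~\ref{l:reduce} applies with $N^*=Np^\circ/p^*$, which proves the convergence.

If $\varphi$ is not constant, then neither is $p_y$, by \eqref{eq:d}. The function $x\psi(x)=1-(1-x)^m$ is strictly concave, so Jensen's inequality gives $\psi(p^*)<\psi(p^\circ)$. Hence $p^*>p^\circ$.

Finally, as $\rho\to\infty$, we have $\rho\varphi(y)p_y\to1$ uniformly in $y$. Since $\psi(x)=m-\binom m2x+O(x^2)$, it follows that $p^*\sim\int p_y^2\varphi/p^\circ$. Therefore
\[
\frac{p^\circ}{p^*}\sim\frac{(\int p_y\varphi)^2}{\int p_y^2\varphi}\to\frac1{\int1/\varphi}.
\]
This completes the proof. \qed

\end{document}
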